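# Settling Time of Networked Systems with Few Damped Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a network of scalar masses and linear springs needs to reach output consensus when only some nodes are damped. The masses and spring constants are independent, and each is uniform on an arbitrary interval of fixed length inside a fixed positive range. Let $n$ be the number of nodes, $\Delta$ the maximal degree and $\rho$ the largest distance from a node to the damped nodes. On every connected graph, with high probability, the energy of every initial state is halved within time $n^C(2\Delta)^{C\rho}$, simultaneously for all placements of dampers with constants in the same range. A single damper therefore gives a polynomial settling time on bounded-degree graphs of logarithmic diameter. On large graphs of polynomial growth a matching lower bound holds, so that the logarithm of the settling time is of the exact order $\rho+\log n$. On these graphs, a placement that uses only the topology is optimal up to a constant factor in the exponent.

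## I. Introduction

Passivity is a standard route to consensus in networks of heterogeneous systems: if every node dissipates energy and the couplings are passive, then connectivity is enough [3], [4]. When only a few nodes are damped, the energy must first travel to those nodes, and their location matters.

Koerts, Bürger, van der Schaft and De Persis [1] showed that a mass-spring-damper network reaches output consensus if and only if none of its vibration modes escapes the dampers. They asked for conditions in terms of the topology alone, with the aim of placing few dampers well. In [2] they characterized, by a graph coloring, the placements that give consensus for all parameter values. That requirement can force a fixed fraction of the nodes to be damped, and the coloring problem is NP-complete. Neither criterion says how long convergence takes, although a stable network may keep oscillating for a time that is exponential in its size.

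We study this time for scalar nodes whose masses and springs have arbitrary nominal values in a bounded positive range and a fixed random tolerance, as in smoothed analysis [9]. The relevant quantity is the *covering radius* $\rho$, the largest distance from a node to the nearest damper. The following statements on the settling time $\tau$ hold with high probability, for all placements at once, when the damping constants lie in a fixed positive range.

- On every connected graph, $\log\tau\le C(\rho\log(2\Delta)+\log n)$ (Theorem IV.2).
- On large graphs of polynomial growth, $c(\rho+\log n)\le\log\tau\le C(\rho+\log n)$. The lower bound holds for all damping constants (Theorem IV.8).

Thus one damper gives a polynomial settling time on a bounded-degree expander or a complete binary tree. A $\nu$-dimensional grid needs on the order of $n/(\log n)^\nu$ dampers for the same purpose.

The closest quantitative work is by Becker and Menegaki [6]. For pinned harmonic lattices with friction at the boundary, they determine the scaling of the spectral gap in homogeneous cases and show that disorder can make it exponentially small. Distance to the inputs has also been proposed, on heuristic and numerical grounds, as the factor that governs control energy [5]. We know of no earlier guarantee on the settling time in terms of $\rho$ on general graphs.

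The main difficulty is to show that no mode is too small at a damper, although the contributions of different paths may cancel. On strips, lower bounds for random eigenfunctions come from transfer matrices [7], which a general graph does not provide. We use a Kron reduction onto a shortest path and bound a *negative* moment of the transmission along it. The converse bound adapts the fractional moment method [10], [11] and the Combes–Thomas argument [12]. Localization at a spectral edge is known on graphs with Ahlfors regular growth [8]. Here we need a localized mode near every node of a finite graph with no homogeneity, and so we work with local spectral edges.

Section II introduces the model and the problem. Section III relates the settling time to the modes and collects the averaging tools. Section IV proves the two bounds and applies them to the placement of dampers.

## II. Preliminaries

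Let $\mathcal G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, incidence matrix $B$, maximal degree $\Delta$ and distance $d$. The closed ball of radius $\ell$ around a node $o$ is $\mathcal B(o,\ell)$. Node $i$ has mass $m_i>0$ and damping constant $r_i\ge0$, and edge $e$ has spring constant $w_e>0$. These form the diagonal matrices $M$, $R$ and $W$. The set $V_d=\{i:r_i>0\}$ of damped nodes is always nonempty, and its covering radius is
$$\rho=\max_{x\in V}d(x,V_d).$$

### A. Closed-loop system

With momenta $p$, elongations $q$, output $y=M^{-1}p$ and a constant force $v$, the network obeys $\dot p=-Ry-BWq+v$ and $\dot q=B^Ty$. A constant shift of the state [1, Section III] reduces this to
$$\dot z=Az,\qquad A=\begin{pmatrix}-RM^{-1}&-BW\\ B^TM^{-1}&0\end{pmatrix},\qquad z=\mathrm{col}(p,q)\in\Omega:=\mathbb R^n\times\operatorname{im}B^T .$$
After the shift, $y$ is the deviation of the output from its consensus value. We use the energy norm $\|z\|^2=2U=p^TM^{-1}p+q^TWq$, and write $|\cdot|$ for the Euclidean norm. Since $\dot U=-y^TRy$, the maps $e^{At}$, $t\ge0$, are contractions.

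**Definition.** *The settling time is*
$$\tau=\inf\{t\ge0:\ \|e^{At}z\|^2\le\tfrac12\|z\|^2\text{ for all }z\in\Omega\}.$$

Output consensus is equivalent to $\tau<\infty$. In that case $U(t)\le2^{-\lfloor t/\tau\rfloor}U(0)$, and the spectral gap of $A$ on $\Omega$ is at least $(\log2)/(2\tau)$.

**Assumption.** Numbers $a>1$ and $0<\sigma\le1$ are given. The masses and spring constants are independent, and each is uniform on an interval of length $\sigma$ contained in $[1/a,a]$. The intervals are otherwise arbitrary and may all be different.

We call $R$ *moderate* if $r_i\in[1/a,a]$ for all $i\in V_d$.

### B. Vibration modes

Let $L=BWB^T$. The modes $\psi_k$ satisfy $L\psi_k=\lambda_kM\psi_k$ and are orthonormal with respect to $M$. We order them so that $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and put $\omega_k=\sqrt{\lambda_k}$. Then
$$\max_x\psi_k(x)^2\ge\frac1{an},\qquad \lambda_2\ge\frac1{(an)^2},\qquad\lambda_n\le\Lambda:=2a^2\Delta .\tag{1}$$
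For the second bound, apply Cauchy–Schwarz along a path from a maximizer of $|\psi_2|$ to a node where $\psi_2$ has the opposite sign.

Write $H=H(\lambda)=L-\lambda M$. For $S\subseteq V$, let $G_S=(H_{SS})^{-1}$, with entries $G_S(i,j;\lambda)$. For fixed $\lambda>0$ this inverse exists almost surely, since its determinant is a nonzero polynomial in the masses.

Let $\mathcal D_x$ be the set of the at most $n-1$ values of $\lambda$ for which $G_{V\setminus\{x\}}$ does not exist. For $\lambda\notin\mathcal D_x$, exactly one vector $u$ satisfies $u(x)=1$ and $(Hu)(i)=0$ for all $i\ne x$. Its entry at $j\neq x$ is the *transmission*
$$\varphi_{xj}(\lambda)=\sum_{o\sim x}w_{xo}\,G_{V\setminus\{x\}}(o,j;\lambda).\tag{2}$$
We set $\varphi_{xj}=1$ on $\mathcal D_x$. Neither $\mathcal D_x$ nor $\varphi_{xj}$ depends on $m_x$.

**Problem.** *How does $\tau$ depend on $\mathcal G$ and $V_d$, and where should a given number of dampers be placed?*

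## III. System characteristics

### A. Settling time and modes

The two lemmas of this subsection are deterministic. The first compares the damped motion with the undamped one, following Haraux [15].

**Lemma III.1.** *Suppose that $r_i\le a$ for all $i$, and that $g=\min_k(\omega_{k+1}-\omega_k)$ and $\beta=\min_k\psi_k^TR\psi_k$ are positive. Then*
$$\tau\le4(1+8a^2n/g)^2/\beta .$$

*Proof.* Put $T=8n/g$. Let $z$ be a solution, and let $z^0$ be the solution for $R=0$ with the same initial state. Its output is $y^0=\sum_k\operatorname{Re}(c_ke^{\mathrm i\omega_kt})\psi_k$, with $c_1$ real and $\sum_k|c_k|^2=2U(0)$. Hence $R^{1/2}y^0=\sum_\omega h_\omega e^{\mathrm i\omega t}$, with $2n-1$ frequencies separated by at least $g$ and with $\sum_\omega|h_\omega|^2\ge\beta U(0)$. Each cross term in $|R^{1/2}y^0|^2$ has an integral of modulus at most $2|h_\omega||h_{\omega'}|/g$. Therefore
$$\int_0^T|R^{1/2}y^0|^2dt\ge\Big(T-\frac{4n}g\Big)\sum_\omega|h_\omega|^2\ge\frac{T\beta}2U(0).$$

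The difference $z^0-z$ solves the undamped system with force $Ry$ and zero initial state. Since $r_i/m_i\le a^2$,
$$|R^{1/2}(y^0-y)(t)|\le a\|(z^0-z)(t)\|\le a^2\int_0^t|R^{1/2}y|\,dt'.$$
So the $L^2(0,T)$ norm of $R^{1/2}y^0$ is at most $1+a^2T$ times that of $R^{1/2}y$. The energy balance gives $U(T)\le(1-\varepsilon)U(0)$ with $\varepsilon=T\beta/(2(1+a^2T)^2)$. In particular $\varepsilon\le1$, and $\tau\le T\lceil1/\varepsilon\rceil\le2T/\varepsilon$. ∎

**Lemma III.2.** *For every $R$ we have $\tau\ge1/(4\omega_2)$. Moreover, if $k\ge2$ and $\varepsilon=\big(\sum_{i\in V_d}m_i\psi_k(i)^2\big)^{1/2}$, then*
$$\tau\ge\frac{\omega_k\sqrt{1-\varepsilon^2}}{4\Lambda\varepsilon}.$$

*Proof.* For real $\omega$ and nonzero $z$ in the complexification of $\Omega$, contractivity gives $\|e^{At}z-e^{\mathrm i\omega t}z\|\le t\|(A-\mathrm i\omega)z\|$. As $1-2^{-1/2}>1/4$, it follows that
$$\tau\ge\frac{\|z\|}{4\|(A-\mathrm i\omega)z\|}.$$
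For the first claim take $\omega=0$ and $z=\mathrm{col}(0,B^T\psi_2)$. Then $\|z\|=\omega_2$ and $\|Az\|=\lambda_2$.

For the second, let $u$ be $\psi_k$ with its entries on $V_d$ replaced by zero. Take $\omega=\omega_k$ and $z=\mathrm{col}(\mathrm i\omega Mu,B^Tu)$. Then $\|z\|\ge\omega\sqrt{1-\varepsilon^2}$. Since $Ru=0$, we have $(A-\mathrm i\omega)z=\mathrm{col}(H(\lambda_k)(\psi_k-u),0)$, whose norm is at most $\Lambda\varepsilon$. ∎

### B. Averaging over the parameters

In the next two lemmas, $\xi_1,\xi_2,\dots$ are independent real random variables with densities bounded by $K\ge1$. Call a real polynomial in $\xi_1,\dots,\xi_k$ *monic multi-affine* if it is affine in each variable and $\xi_1\cdots\xi_k$ has coefficient one. We repeatedly use $|\sum x_i|^s\le\sum|x_i|^s$ for $0<s\le1$.

**Lemma III.3.** *A monic multi-affine polynomial $f$ in $k$ variables satisfies $\mathbb E|f|^{-1/2}\le(3\sqrt K)^k$.*

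*Proof.* For real $c$,
$$\mathbb E|\xi_k+c|^{-1/2}\le\int_0^\infty\min(1,2Kt^{-2})\,dt\le3\sqrt K.$$
Write $f=\xi_kf_1+f_0$, where $f_1$ is monic multi-affine in the other variables and hence almost surely nonzero. Averaging over $\xi_k$ gives at most $3\sqrt K|f_1|^{-1/2}$. Induction completes the proof. ∎

The following extends the a priori bound of Aizenman and Molchanov [10] from entries to minors.

**Lemma III.4.** *Let $X=\operatorname{diag}(\xi)+Z$, where $Z$ is a fixed real symmetric matrix, and let $Y=X^{-1}$. If $|I|=|J|=k$, then*
$$\mathbb E|\det Y_{IJ}|^{1/2}\le(16K)^k .$$

*Proof.* Put $T=I\cup J$. The modulus of the minor is at most the product of the $k$ largest singular values of the real symmetric matrix $Y_{TT}$. Hence
$$|\det Y_{IJ}|\le|\det(\mathrm{Id}+\mathrm iY_{TT})|\le\sum_{S\subseteq T}|\det Y_{SS}|.$$
By Jacobi's identity, $1/\det Y_{SS}=\det X/\det X_{S^cS^c}$. Given the variables outside $S$, this is monic multi-affine in those of $S$. Lemma III.3 bounds the required expectation by $(1+3\sqrt K)^{|T|}\le(4\sqrt K)^{2k}$. ∎

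To pass from a fixed frequency to the modes, we use a finite-dimensional form of rank-one spectral averaging [13].

**Lemma III.5.** *Almost surely all $\lambda_k$ are simple, and $\psi_k(j)=\varphi_{xj}(\lambda_k)\psi_k(x)$ whenever $k\ge2$, $j\ne x$ and $\psi_k(x)\ne0$. If $F\ge0$ is a measurable function of $\lambda$ and of the parameters other than $m_x$, then*
$$\mathbb E\sum_{k\ge2}\psi_k(x)^2F(\lambda_k)\le\frac1\sigma\,\mathbb E\int_{(an)^{-2}}^{\Lambda}F(\lambda)\frac{d\lambda}\lambda .\tag{3}$$
*Terms with $\psi_k(x)=0$ are taken to be zero.*

*Proof.* Fix all parameters except $m_x$. Suppose that $\lambda>0$ is an eigenvalue for two values $m_x,m_x'$, with eigenvectors $\psi,\psi'$ that do not vanish at $x$. Symmetry gives $\lambda(m_x-m_x')\psi(x)\psi'(x)=0$. Thus each $\lambda>0$ has such an eigenvector for at most one value of $m_x$.

Since $\mathcal D_x$ is finite, almost surely no positive eigenvalue in $\mathcal D_x$ has an eigenvector that is nonzero at $x$. This gives the formula for $\psi_k(j)$. It also gives simplicity. Indeed, for a multiple eigenvalue choose $x$ where some eigenvector is nonzero. Another eigenvector vanishes at $x$, so the eigenvalue lies in $\mathcal D_x$.

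Consider the set of values of $m_x$ where the spectrum is simple and $\psi_k(x)\ne0$. On this set $\lambda_k$ is smooth, with $\partial\lambda_k/\partial m_x=-\lambda_k\psi_k(x)^2$. By the first paragraph, these maps $m_x\mapsto\lambda_k$ are injective and have disjoint images. A change of variables and (1) give (3). ∎

## IV. Transient behavior

### A. Transmission along a shortest path

The next estimate is the key step. It limits the effect of cancellation between paths, uniformly in the frequency and in the size of the graph.

**Proposition IV.1.** *Let $\Theta=14a\Delta/\sigma$. For all $0<\lambda\le\Lambda$ and $j\ne x$,*
$$\mathbb E|\varphi_{xj}(\lambda)|^{-1/4}\le\Theta^{d(x,j)}.$$

*Proof.* Let $P$ be the node set of a shortest path from $x$ to $j$, of length $h$. Put $Q=P\setminus\{x\}$ and $O=V\setminus P$. The only edges within $P$ are those of the path. Eliminating $O$ gives the Kron reduced matrix $\tilde H=H_{PP}-H_{PO}G_OH_{OP}$, and Cramer's rule yields
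$$\varphi_{xj}=\frac{\operatorname{adj}(\tilde H)_{jx}}{\det\tilde H_{QQ}}.$$
We average the numerator over the springs on the path, and the denominator over the springs that leave it.

*Numerator.* We have $\tilde H=L_P+Z$, where $L_P$ is the weighted Laplacian of the path and $Z$ does not involve the $h$ path weights. Each of these weights enters through a rank-one matrix, so the cofactor is affine in each of them. Its homogeneous part of degree $h$ is $\operatorname{adj}(L_P)_{jx}$. By the matrix-tree theorem, this is the product of the path weights. The cofactor is therefore monic multi-affine, and Lemma III.3 gives
$$\mathbb E|\operatorname{adj}(\tilde H)_{jx}|^{-1/2}\le(3/\sqrt\sigma)^h.\tag{4}$$

*Denominator.* Let $F$ be the set of edges between $Q$ and $O$, with weight matrix $W_F$. Let $B_Q$ and $B_O$ be the zero-one matrices that record their endpoints in $Q$ and $O$. Then
$$H_{QQ}=H_1+B_QW_FB_Q^T,\qquad H_{OO}=H_0+B_OW_FB_O^T,\qquad H_{QO}=-B_QW_FB_O^T .$$
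Here $H_1=(L_P)_{QQ}-\lambda M_{QQ}$ has spectral norm at most $4a^3\Delta$. The matrix $H_0$ does not involve $W_F$ and is almost surely invertible. The Woodbury identity gives
$$\tilde H_{QQ}=H_1+B_QYB_Q^T,\qquad Y=(W_F^{-1}+B_O^TH_0^{-1}B_O)^{-1}.$$
(The second term is absent if $F$ is empty.) The variables $1/w_e$ have densities at most $a^2/\sigma$. Hence Lemma III.4 applies to $Y$ with $K=a^2/\sigma$, conditionally on the other parameters.

Expand the determinant of the sum:
$$\det\tilde H_{QQ}=\sum_{I,J\subseteq Q,\ |I|=|J|}\pm\det(H_1)_{Q\setminus I,\,Q\setminus J}\ \det(B_QYB_Q^T)_{IJ}.$$
There are at most $4^h$ terms. If $|I|=k$, multilinearity writes the last factor as a signed sum of at most $\Delta^{2k}$ minors of $Y$ of order $k$. These arise by choosing one edge of $F$ at each node of $I$ and one at each node of $J$. Consequently,
$$\mathbb E|\det\tilde H_{QQ}|^{1/2}\le4^h\max_{0\le k\le h}(4a^3\Delta)^{(h-k)/2}\Big(\frac{16a^2\Delta^2}\sigma\Big)^k\le\Big(\frac{64a^2\Delta^2}\sigma\Big)^h.\tag{5}$$
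By (4), (5) and Cauchy–Schwarz, $\mathbb E|\varphi_{xj}|^{-1/4}\le(192a^2\Delta^2\sigma^{-3/2})^{h/2}\le\Theta^h$. ∎

**Theorem IV.2.** *Let $\mathcal G$ be any connected graph and let $0<\delta<1$. With probability at least $1-\delta$, every moderate $R$ satisfies*
$$\tau\le\Big(\frac{2an}{\sigma\delta}\Big)^{46}\Big(\frac{14a\Delta}\sigma\Big)^{8\rho}.$$

*Proof.* Put $N=2an/(\sigma\delta)\ge4$. We bound $\beta$ and $g$ in Lemma III.1.

Note that $\sigma^{-1}\log(\Lambda a^2n^2)\le4\sigma^{-1}\log(an)\le N$ and $2n^2/\delta\le N^2$. Apply (3) with $F=|\varphi_{xj}|^{-1/4}$. By Proposition IV.1, Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum_{k\ge2}\psi_k(x)^2|\varphi_{xj}(\lambda_k)|^{-1/4}\le N^3\Theta^{d(x,j)}\qquad\text{for all }x\ne j.$$
For each $k$ choose $x_k$ with $\psi_k(x_k)^2\ge1/N$, using (1). On the above event,
$$\psi_k(j)^2\ge N^{-33}\Theta^{-8d(x_k,j)}\qquad\text{for all }k\text{ and }j.$$
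The cases $k=1$ and $j=x_k$ are immediate. Taking for $j$ a damped node nearest to $x_k$ gives $\beta\ge N^{-34}\Theta^{-8\rho}$ for every moderate $R$.

For the gaps we use interlacing, as in [14]. Let $\gamma=\sigma\delta/(2an^2)$, and let $F_x(\lambda)$ be the indicator that $\mathcal D_x$ meets $[\lambda,e^\gamma\lambda]$. Then $\int F_x\,d\lambda/\lambda\le n\gamma$. If $k\ge2$ and $\lambda_{k+1}\le e^\gamma\lambda_k$, interlacing gives $F_x(\lambda_k)=1$ for every $x$. Since $\sum_xm_x\psi_k(x)^2=1$, the expected number of such $k$ is at most
$$a\sum_x\mathbb E\sum_{k\ge2}\psi_k(x)^2F_x(\lambda_k)\le\frac{an^2\gamma}\sigma=\frac\delta2 .$$
If there is no such $k$, then (1) gives $g\ge\gamma/(2an)\ge N^{-3}$.

On both events, Lemma III.1 yields $\tau\le4(1+N^5)^2N^{34}\Theta^{8\rho}\le N^{46}\Theta^{8\rho}$. ∎

**Corollary IV.3.** *Suppose that $(2\Delta)^{\operatorname{diam}\mathcal G}\le n^\kappa$. With probability at least $1-1/n$, a single unit damper at any node gives $\tau\le n^C$, where $C$ depends only on $a,\sigma,\kappa$.*

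*Proof.* Take $\delta=1/n$ and use $\rho\le\operatorname{diam}\mathcal G$. ∎

**Remark.**

- Theorem IV.2 uses only independence, the range $[1/a,a]$ and the density bound $1/\sigma$. The exponents have not been optimized.
- The corollary covers bounded-degree expanders, complete binary trees and graphs of bounded diameter.
- On a complete binary tree with unit parameters, each pair of sibling leaves supports a mode. Consensus for *all* parameter values, as in [2], therefore needs at least $(n+1)/4$ dampers.

### B. Slow modes far from the damped nodes

In this subsection we assume *subexponential growth*:
$$|\mathcal B(o,\ell)|\le b(\ell)\quad\text{for all }o\in V\text{ and integers }\ell\ge0,\tag{6}$$
where $b$ is a fixed nondecreasing function with $\ell^{-1}\log b(\ell)\to0$. In particular $\Delta\le b(1)$. The positive constants $c,C$ depend only on $a,\sigma,b$ and may change from line to line.

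Let $\underline M$ contain the lower endpoints $\underline m_i$ of the mass intervals. Let $\overline L$ be the Laplacian formed from the upper endpoints of the spring intervals. For an integer $\ell\ge1$, to be fixed below, define the *local spectral edge*
$$f(o)=\max\Big\{\frac{u^T\overline Lu}{u^T\underline Mu}:\ u\ne0,\ \operatorname{supp}u\subseteq\mathcal B(o,\ell)\Big\}\in[a^{-2},\Lambda].$$
This function is not random. Put $\lambda_0=1/(2a^2)$. Lemma III.4 with $\xi_i=-\lambda m_i$ gives
$$\mathbb E|G_S(i,j;\lambda)|^{1/2}\le C\qquad\text{for }\lambda\ge\lambda_0,\quad i,j\in S\subseteq V.\tag{7}$$

**Lemma IV.4.** *There are $t,c,C>0$, independent of $\ell$, with the following property. Suppose that $\eta:=e^{-t\ell/4}\le\lambda_0$. Let $o,i\in S\subseteq\mathcal B(o,\ell)$ with $d(o,i)=\ell$, and let $\lambda\ge f(o)-\eta$. Then*
$$\mathbb E|G_S(o,i;\lambda)|^{1/4}\le Cb(\ell)e^{-c\ell}.$$

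*Proof.* Put $\theta=(4\Delta)^{-4}$ and define $t>0$ by $a\Delta(\cosh t-1)=\theta\sigma/a^2$. Call a node $j$ *light* if $m_j<\underline m_j+\theta\sigma$, which has probability $\theta$, and *heavy* otherwise. Let $\lambda'=\lambda+2\eta\ge f(o)+\eta$ and $X=-H(\lambda')_{SS}$. By the definition of $f$,
$$u^TXu\ge\frac\eta a|u|^2+\frac{\theta\sigma}{a^2}\sum_{j\text{ heavy}}u(j)^2\qquad(u\in\mathbb R^S).\tag{8}$$

Let $\chi(j)$ be the least number of edges with two heavy endpoints on a path from $o$ to $j$ in $\mathcal G$. Across an edge, $\chi$ changes by at most one, and it does not change unless both endpoints are heavy. With $D=\operatorname{diag}(e^{t\chi(j)})_{j\in S}$, it follows from (8) that
$$u^TDXD^{-1}u\ge u^TXu-a\Delta(\cosh t-1)\sum_{j\text{ heavy}}u(j)^2\ge\frac\eta a|u|^2.$$
Take $u=DX^{-1}e_o$, where $e_o$ is the coordinate vector of $o$. The left side equals $u(o)$, so $|u|\le a/\eta$. Hence
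$$|G_S(o,i;\lambda')|\le(a/\eta)e^{-t\chi(i)},$$
which is at most $a\eta$ if $\chi(i)\ge\ell/2$.

If $\chi(i)<\ell/2$, the first $\ell$ edges of a minimizing self-avoiding path contain more than $\ell/4$ light nodes. This has probability at most $\Delta^\ell2^{\ell+1}\theta^{\ell/4}=2^{1-\ell}$. By (7) and Cauchy–Schwarz,
$$\mathbb E|G_S(o,i;\lambda')|^{1/4}\le(a\eta)^{1/4}+C2^{-\ell/2}.$$

Finally, $G_S(\lambda)-G_S(\lambda')=-2\eta\,G_S(\lambda)M_{SS}G_S(\lambda')$. Since $\lambda\ge\lambda_0$, (7) and Cauchy–Schwarz bound the moment of order $1/4$ of each entry of this difference by $Cb(\ell)\eta^{1/4}$. ∎

We iterate this estimate by the decoupling argument of [11], allowing for exceptional nodes at which it is unavailable.

**Lemma IV.5.** *One can fix $\ell$, with $\eta\le\lambda_0$, and $K_0\ge1$, both depending only on $a,\sigma,b$, so that the following holds. Let $\lambda\ge\lambda_0$ and $o,j\in S\subseteq V$. Let $J\ge0$ be an integer with $d(o,j)\ge J(\ell+2)$. If at most $h$ nodes $o'\in\mathcal B(o,J(\ell+2))$ satisfy $f(o')>\lambda+\eta$, then*
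$$\mathbb E|G_S(o,j;\lambda)|^{1/4}\le C\,4^{-J}K_0^h.$$

*Proof.* For $J=0$ use (7). Otherwise split $S$ into the sets $I$, $\Gamma$ and $O$ of nodes whose distance from $o$ is at most $\ell$, equal to $\ell+1$, and at least $\ell+2$, respectively. Then $j\in O$ and $H_{IO}=0$. Block elimination gives
$$(G_S)_{IO}=G_I\,H_{I\Gamma}\,(G_S)_{\Gamma\Gamma}\,H_{\Gamma O}\,G_O .$$
The $(o,j)$ entry is a sum of at most $\Delta^2b(\ell+2)^2$ products.

Only the middle factor depends on the masses in $\Gamma$. By a Schur complement it has the form $(Z-\lambda M_{\Gamma\Gamma})^{-1}$, with $Z$ independent of those masses. Lemma III.4 therefore bounds the conditional moments of order $1/4$ of its entries by $C$. The entries of $H_{I\Gamma}$ and $H_{\Gamma O}$ are bounded by $a$. The matrices $G_I$ and $G_O$ are independent, since no edge meets both $I$ and $O$. Thus
$$\mathbb E|G_S(o,j)|^{1/4}\le Cb(\ell+2)^2\max_{i\in I,\ d(o,i)=\ell}\mathbb E|G_I(o,i)|^{1/4}\max_{o'\in O,\ d(o,o')=\ell+2}\mathbb E|G_O(o',j)|^{1/4},$$
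where an empty maximum is zero.

If $f(o)\le\lambda+\eta$, Lemma IV.4 bounds the coefficient of the last maximum by $Cb(\ell+2)^3e^{-c\ell}$. By (6), we can fix $\ell$ so that this is at most $1/4$ and $\eta\le\lambda_0$. For arbitrary $o$, (7) bounds the coefficient by $K_0/4$ for some constant $K_0\ge1$.

Repeat the step with $(O,o')$ in place of $(S,o)$, making $J$ steps in total, and finish with (7). The successive centers lie in $\mathcal B(o,J(\ell+2))$. They are distinct, since each step removes its center from the set. So at most $h$ steps are exceptional. ∎

The function $f$ may vary across the graph. The next proof selects a region and a frequency that many local edges reach but few exceed appreciably.

**Proposition IV.6.** *Let $x\in V$, and let $\varrho\ge1$ be the distance from $x$ to some node. With probability at least $1-Cn^2e^{-c\varrho}$, there is a mode with $\lambda_k\ge\lambda_0$ and*
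$$|\psi_k(j)|\le Cn^4e^{-c\varrho}\qquad\text{whenever }d(x,j)\ge\varrho .$$

*Proof.* *Choice of a region.* Fix $\varepsilon\in(0,1]$ with $K_0^{4\varepsilon}\le2^{1/(\ell+2)}$, and let $l_*$ be the least integer with $l_*\eta/2>\Lambda$. For $0\le l\le l_*$ put
$$s_l=4^{l-l_*}\varrho,\qquad n_l=|\{o\in\mathcal B(x,s_l):f(o)\ge l\eta/2\}|.$$
A shortest path from $x$ shows that $n_0\ge s_0$, while $n_{l_*}=0$. So some $l<l_*$ has $n_l\ge\varepsilon s_l$ and $n_{l+1}<\varepsilon s_{l+1}$. With $s=s_l$ and $\mu=l\eta/2$, we have $c\varrho\le s\le\varrho/4$ and:

(a) at least $\varepsilon s$ nodes of $\mathcal B(x,s)$ satisfy $f\ge\mu$;

(b) fewer than $4\varepsilon s$ nodes of $\mathcal B(x,4s)$ satisfy $f\ge\mu+\eta/2$.

These choices are deterministic. We may assume $s\ge\ell+1$, since otherwise $\varrho$ is bounded and the claim is vacuous for large $C$. Put $\mu'=\max(\mu-\eta/2,\lambda_0)$.

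*Existence of a mode.* Among the nodes in (a), select at least $\varepsilon s/b(2\ell+1)$ at mutual distances greater than $2\ell+1$. For a selected node $o$, let $u$ attain the maximum that defines $f(o)$. Suppose that the masses in $\mathcal B(o,\ell)$ and the springs meeting this ball are within a sufficiently small constant of their values in $\underline M$ and $\overline L$. Then
$$\frac{u^TLu}{u^TMu}\ge f(o)-\frac\eta4 .$$
This event involves a bounded number of parameters, so it has probability at least $c$. The events for different selected nodes are independent. Hence one of them occurs with probability at least $1-e^{-c\varrho}$.

For that node, normalize $u=\sum_k\alpha_k\psi_k$ so that $\sum_k\alpha_k^2=1$. As all $\lambda_k\le\Lambda$, the indices with $\lambda_k\ge f(o)-\eta/2$ contribute at least $\eta/(4\Lambda)$ to this sum. One of them has $\alpha_k^2\ge c/n$. By Cauchy–Schwarz, $\alpha_k^2\le\sum_{i\in\mathcal B(o,\ell)}m_i\psi_k(i)^2$. We obtain $k$ and $x'$ with
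$$\lambda_k\ge\mu',\qquad x'\in\mathcal B(x,s+\ell),\qquad\psi_k(x')^2\ge c/n.\tag{9}$$

*Decay of the mode.* Fix any $x'\in\mathcal B(x,s+\ell)$, any $j$ with $d(x,j)\ge\varrho$, and $\lambda\ge\mu'$. Every neighbor $o$ of $x'$ satisfies $d(x,o)\le2s$ and $d(o,j)\ge2s$. By (b), Lemma IV.5 applies to each term of (2) for $\varphi_{x'j}$, with $J=\lfloor s/(\ell+2)\rfloor$ and $h=4\varepsilon s$. For a constant $c_1>0$ this gives
$$\mathbb E|\varphi_{x'j}(\lambda)|^{1/4}\le C2^{-s/(\ell+2)}\le Ce^{-2c_1\varrho}.$$
Apply (3) with $F=\mathbf 1_{\{\lambda\ge\mu'\}}|\varphi_{x'j}|^{1/4}$, followed by Markov's inequality. With probability at least $1-Cn^2e^{-c_1\varrho}$, all these pairs $(x',j)$ satisfy
$$\sum_{k:\,\lambda_k\ge\mu'}\psi_k(x')^2|\varphi_{x'j}(\lambda_k)|^{1/4}\le e^{-c_1\varrho}.$$
For $k$ and $x'$ as in (9), it follows that $|\varphi_{x'j}(\lambda_k)|\le Cn^4e^{-4c_1\varrho}$. Lemma III.5 and $|\psi_k(x')|\le\sqrt a$ finish the proof. ∎

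**Theorem IV.7.** *Assume (6). There are $c,C>0$, depending only on $a,\sigma,b$, such that for each $0<\delta<1$ the following holds with probability at least $1-\delta$. Every $R$ with $\rho\ge C\log(n/\delta)$, whether moderate or not, satisfies $\tau\ge e^{c\rho}$.*

*Proof.* For large $C$, a union bound shows that with probability at least $1-\delta$ the conclusion of Proposition IV.6 holds for all of the at most $n^2$ pairs $(x,\varrho)$ with $\varrho\ge C\log(n/\delta)$. Given $R$, choose $x$ with $d(x,V_d)=\rho$ and take $\varrho=\rho$. The resulting mode has $\omega_k\ge\sqrt{\lambda_0}$, and the number $\varepsilon$ in Lemma III.2 is at most a constant times $n^{9/2}e^{-c\rho}$. That lemma gives the claim after increasing $C$ and halving $c$. ∎

### C. The settling time and the placement of dampers

The two bounds now combine into the main result.

**Theorem IV.8.** *Suppose that $|\mathcal B(o,\ell)|\le b_0(\ell+1)^\nu$ for all $o$ and $\ell$, where $b_0,\nu\ge1$. There are $c,C,n_0>0$, depending only on $a,\sigma,b_0,\nu$, such that for $n\ge n_0$, with probability at least $1-1/n$, every moderate $R$ satisfies*
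$$c\,(\rho+\log n)\ \le\ \log\tau\ \le\ C\,(\rho+\log n).$$
*On the same event, the lower bound holds for every $R$.*

*Proof.* Apply Theorems IV.2 and IV.7 with $\delta=1/(2n)$. Since $\Delta$ is bounded, they give the upper bound, and also the lower bound when $\rho\ge C_1\log n$ for a constant $C_1$. For smaller $\rho$ it suffices to show $\tau\ge n^c$.

Let $\hat\lambda_2$ be the second smallest eigenvalue of the unweighted Laplacian. The Alon–Milman inequality [16] states that
$$\operatorname{diam}\mathcal G\le2\Big\lceil\sqrt{2\Delta/\hat\lambda_2}\,\log_2n\Big\rceil .$$
The growth bound gives $\operatorname{diam}\mathcal G\ge(n/b_0)^{1/\nu}-1$, and the min-max principle gives $\lambda_2\le a^2\hat\lambda_2$. Hence $\omega_2\le Cn^{-1/\nu}\log n$ for large $n$. By Lemma III.2, $\tau\ge n^{1/(2\nu)}$ for $n\ge n_0$. ∎

For $1\le k\le n$, let $\rho_k$ be the least covering radius of a set of $k$ nodes. Let $\tau_k^*$ be the infimum of $\tau$ over all $R$ with at most $k$ damped nodes. In this infimum, both the locations and the damping constants may be tuned to the realized masses and springs.

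The *farthest-first placement* starts at any node and repeatedly adds a node at maximal distance from those already chosen. Its first $k$ nodes have covering radius at most $2\rho_k$ [17]. Let $\tau_k^{\mathrm{ff}}$ be the settling time with unit dampers at these nodes.

**Corollary IV.9.** *Under the hypotheses and on the event of Theorem IV.8, for all $1\le k\le n$,*
$$c(\rho_k+\log n)\le\log\tau_k^*\le\log\tau_k^{\mathrm{ff}}\le2C(\rho_k+\log n).$$
*In particular, $\tau_k^{\mathrm{ff}}\le(\tau_k^*)^{2C/c}$.*

*Proof.* Every competitor has covering radius at least $\rho_k$. The farthest-first choice is moderate and has covering radius at most $2\rho_k$. ∎

**Remark.**

- On a cubic grid of dimension $\nu$, the quantity $\rho_k+1$ is of order $(n/k)^{1/\nu}$. Hence $\log\tau_k^*$ is of order $(n/k)^{1/\nu}+\log n$. A polynomial settling time is attainable exactly when $k$ is at least of order $n/(\log n)^\nu$.
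- Both bounds need the tolerance. For the upper bound this is shown by the binary tree above. For the lower bound, take a path with unit parameters and one unit damper at an end. Its explicit cosine modes give $g\ge cn^{-2}$ and $\beta\ge cn^{-3}$, so $\tau$ is polynomial by Lemma III.1, although $\rho=n-1$.

## V. Conclusion

For scalar linear networks with a fixed random tolerance in the masses and springs, the covering radius of the damped nodes controls the time to consensus. With moderate dampers it bounds this time on every connected graph (Theorem IV.2). On large graphs of polynomial growth it determines, together with $\log n$, the logarithm of the settling time up to a constant factor (Theorem IV.8). To that accuracy, on these graphs, the quantitative form of the pinning problem raised in [1] reduces to covering the graph by balls (Corollary IV.9).

The constants in the two bounds do not match, and they deteriorate as $\sigma\to0$. We do not know whether the growth assumption in Theorem IV.7 can be removed. Matrix-valued parameters, and networks in which only the masses are random, are not covered.
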